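# MONOTONE CHANNEL ALLOCATION VIA COUNTING LOG-RATIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compositional graph models can explain an edge by dividing it among latent archetypes. For the Archetypal Compositional Edge model (ACE), Djurhuus et al. (2026) prove that raising a node's membership in one archetype raises that archetype's share of each incident edge, at a log-odds rate between two explicit constants. We give a short, self-contained proof of this theorem with the same hypotheses and constants. It counts the log-ratios that the intervention changes and applies the triangle inequality to a single positive sum. The same count shows that both constants are attained, and it replaces the separate distance calculations behind the model's two representation theorems.

## 1 INTRODUCTION

Nodes in a network often belong to several latent groups at once, and their memberships can be recorded as proportions. Log-ratio geometry is the standard way to compare such vectors (Aitchison, 1982), and Nakis et al. (2026) use it to embed graphs. The ACE model of Djurhuus et al. (2026) carries this approach over to edges. It has one channel per archetype, and the normalized channel values, called the allocation, serve as the explanation of an edge.

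For such an explanation to be useful, strengthening an archetype should increase its share. This needs proof, because the intervention also moves the distances inside all the other channels. Theorem 3.2 of Djurhuus et al. (2026) gives the guarantee, with two-sided bounds. That paper does not name a main theorem. We take Theorem 3.2 as its main result, and we also prove its other three theorems.

The original argument follows the intervention in centred log-ratio coordinates, where changing one part moves every coordinate. We work with pairwise log-ratios. Each of these either stays fixed or moves by exactly the size of the intervention, so the geometry reduces to counting pairs.

This note makes three contributions. **(i)** We prove the monotonicity theorem at full strength in two displayed formulas (Appendix A). **(ii)** We show that neither of its constants can be improved. **(iii)** We obtain both representation theorems from the same count, and we give a short proof of the channel-removal theorem (Appendices B and C).

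## 2 RELATED WORK

The Aitchison distance and its expression through pairwise log-ratios are classical (Aitchison, 1992; Aitchison et al., 2000). Huang et al. (2023) rescale a single part to define feature influence on the simplex. Templ (2026) shows that multiplying one of $r$ parts by $\delta$ moves a composition a distance $\sqrt{(r-1)/r}\,|\log\delta|$, and notes that Walach et al. (2020) implicitly use the fact that only ratios involving that part are affected. Our count rederives this known formula for $r=K-1$. Comparing sums of exponentials term by term is familiar from the exponential mechanism (McSherry & Talwar, 2007), and renormalizing after deleting alternatives is the choice rule of Luce (1959). Closest to this note is Djurhuus et al. (2026), to whom the model and all four theorem statements are due. We know of no other proofs of these theorems. We retain their use of the triangle inequality and termwise comparison, their idea of detecting infinite rank through nondifferentiability, and their sorting argument for channel removal. No result from these works is assumed below.

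## 3 PROPOSED METHOD

**Preliminaries.** Fix $K\ge3$, and put $[K]=\{1,\dots,K\}$ and $\kappa=\sqrt{(K-2)/(K-1)}\in(0,1)$. Write $\mathcal S^{r-1}$ for the set of positive vectors in $\mathbb R^r$ with sum one, and $\mathcal C(\mathbf v)=\mathbf v/\sum_a v_a$ for closure. Given $\mathbf x,\mathbf y\in\mathcal S^{r-1}$, let $u_a=\log(x_a/y_a)$, with mean $\bar u$. The Aitchison distance is given by

$$
d_A(\mathbf x,\mathbf y)^2=\sum_a(u_a-\bar u)^2=\frac1r\sum_{a<b}(u_a-u_b)^2. \tag{1}
$$

The two expressions agree because both expand to $\sum_a u_a^2-r\bar u^2$.

**Channels and allocation.** For $\mathbf x,\mathbf y\in\mathcal S^{K-1}$, the complement distance $D_\ell(\mathbf x,\mathbf y)$ is their Aitchison distance after deleting part $\ell$ and applying closure. Closure does not change ratios, so

$$
D_\ell(\mathbf x,\mathbf y)^2=\frac1{K-1}\sum_{\substack{a<b\\ a,b\ne\ell}}\left(\log\frac{x_a}{x_b}-\log\frac{y_a}{y_b}\right)^2. \tag{2}
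$$

Up to a constant factor, $D_\ell$ is thus the Euclidean distance between two lists of log-ratios. In particular, it is symmetric and satisfies the triangle inequality. The channel values, their sum and the allocation are

$$
M_\ell(\mathbf x,\mathbf y)=x_\ell y_\ell e^{-D_\ell(\mathbf x,\mathbf y)},\qquad F=\sum_{\ell=1}^K M_\ell,\qquad \omega_\ell=\frac{M_\ell}{F}. \tag{3}
$$

For endpoints with activities $\gamma_i,\gamma_j\in\mathbb R$, set $\lambda_\ell=e^{\gamma_i+\gamma_j}M_\ell$ and $\Lambda=\sum_\ell\lambda_\ell$. The edge probability is $p=\Lambda/(1+\Lambda)$, and $\omega_\ell=\lambda_\ell/\Lambda$ for any activities. Theorems 3.1–3.3 below keep their numbers from Djurhuus et al. (2026), and Theorem 3.4 is their Theorem E.1.

**Information in the allocation.** The first result compares the allocation with two simpler summaries of a pair, the componentwise product $\mathbf x\circ\mathbf y$ and the full distance.

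**Theorem 3.1** (Separation of pairs)**.** *Some two pairs $(\mathbf x,\mathbf y)$ and $(\widetilde{\mathbf x},\widetilde{\mathbf y})$ of points of $\mathcal S^{K-1}$ have different allocations, although $\mathbf x\circ\mathbf y=\widetilde{\mathbf x}\circ\widetilde{\mathbf y}$ and $d_A(\mathbf x,\mathbf y)=d_A(\widetilde{\mathbf x},\widetilde{\mathbf y})$.*

Endpoints that differ by rescaling a single part already give an example (proof in Appendix B).

**Membership interventions.** We now turn to the main theorem. Fix $\mathbf x,\mathbf y\in\mathcal S^{K-1}$ and $k\in[K]$. For $t\in\mathbb R$, define

$$
\mathbf x(t)=\mathcal C(x_1,\dots,e^tx_k,\dots,x_K),\qquad \omega_k(t)=\omega_k(\mathbf x(t),\mathbf y),\qquad L_k(t)=\log\frac{\omega_k(t)}{1-\omega_k(t)}. \tag{4}
$$

**Theorem 3.2** (Monotone channel allocation)**.** *Whenever $t_1<t_2$,*

$$
(1-\kappa)(t_2-t_1)\le L_k(t_2)-L_k(t_1)\le(1+\kappa)(t_2-t_1). \tag{5}
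$$

*Hence $t\mapsto\omega_k(t)$ is strictly increasing.*

The constant has a counting interpretation. A competing channel contains $K-2$ ratios that involve part $k$, and equation 2 gives each the weight $1/(K-1)$. Its distance therefore moves at speed at most $\kappa$, while the logarithm of its membership relative to $k$ falls at speed one. Appendix A gives the complete proof.

The theorem also controls the intervention needed to reach a share $w_\star\in(\omega_k(0),1)$. Put $\Delta_\star=\log\frac{w_\star}{1-w_\star}-L_k(0)$. Exactly one $t_\star$ satisfies $\omega_k(t_\star)=w_\star$, and

$$
\frac{\Delta_\star}{1+\kappa}\le t_\star\le\frac{\Delta_\star}{1-\kappa},\qquad d_A(\mathbf x(t_\star),\mathbf x)=t_\star\sqrt{\frac{K-1}{K}}. \tag{6}
$$

**Channel removal.** A second kind of intervention acts directly on the channels. For $S\subseteq[K]$, let $p^{(-S)}$ be the edge probability after replacing $\lambda_\ell$ by zero for each $\ell\in S$. Sort the allocation as $\omega_{(1)}\ge\dots\ge\omega_{(K)}$.

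**Theorem 3.3** (Optimal removal)**.** *With $W=\sum_{\ell\in S}\omega_\ell$,*

$$
p^{(-S)}=\frac{p(1-W)}{1-pW},\qquad p-p^{(-S)}=\frac{p(1-p)W}{1-pW}. \tag{7}
$$

*Among sets of any given size $r\in\{0,\dots,K\}$, the $r$ channels of largest allocation give the largest decrease. If $0<p_\star<p$, the least size of a set with $p^{(-S)}\le p_\star$ is*

$$
\min\left\{r\in[K]:\ \sum_{\ell=1}^r\omega_{(\ell)}\ge\frac{p-p_\star}{p(1-p_\star)}\right\}. \tag{8}
$$

This result uses only the normalization of the channels (proof in Appendix C).

**Bilinear decoders.** The last result concerns the channel sum as a function of both endpoints.

**Theorem 3.4** (Infinite bilinear rank)**.** *Let $G$ be $F$, $\log F$ or $F/(1+F)$. No finite $d$, maps $\boldsymbol\phi,\boldsymbol\psi:\mathcal S^{K-1}\to\mathbb R^d$, matrix $\mathbf B\in\mathbb R^{d\times d}$ and real functions $\alpha,\beta$ satisfy*

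$$
G(\mathbf x,\mathbf y)=\boldsymbol\phi(\mathbf x)^\top\mathbf B\boldsymbol\psi(\mathbf y)+\alpha(\mathbf x)+\beta(\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y\in\mathcal S^{K-1}. \tag{9}
$$

The obstruction already appears on a single intervention path (proof in Appendix B).

## 4 RESULTS & DISCUSSION

**Comparison with the original proof.** The proof of Theorem 3.2 in Appendix F of Djurhuus et al. (2026) passes through more than twenty displayed formulas. Ours uses two, starting from the same definitions. Table 1 lists the steps that are replaced.

Table 1: The two proofs of Theorem 3.2.

| Task | Original proof | Appendix A |
|---|---|---|
| Obtain $\kappa$ | Track the closure constant, centre the log increments, form a displacement vector and compute its norm | Count $K-2$ pairs |
| Handle channel $k$ | Separate argument on subcompositions | The same count, with no pairs |
| Combine the channels | Bound pairwise log-allocation ratios, invert, exponentiate, sum and take logarithms | Compare one positive sum at two times |
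| Obtain both bounds | Carry two inequalities through each step | Prove one inequality and exchange the times |

The original proofs of Theorems 3.1 and 3.4 also rely on a closed form for $D_\ell$ in centred coordinates, evaluated on paths that move two parts. Our proofs reuse the count and do not need that closed form.

**Sharpness.** If $\mathbf y=\mathbf x$, then $L_k(t)=L_k(0)+t+\kappa|t|$ (Appendix A). The lower bound in equation 5 is then an equality for $t_1<t_2\le0$, and the upper bound is an equality for $0\le t_1<t_2$. Both constants are therefore optimal for every $K\ge3$.

## 5 CONCLUSION & LIMITATIONS

Monotone channel allocation follows from a count of pairs and the triangle inequality. The same count gives sharpness and both representation theorems. The original proof is also elementary and rests on the same Lipschitz bound for the complement distances. What we remove is the coordinate calculation before that bound and the chain of intermediate estimates after it. We do not address the empirical or identifiability claims made for ACE.

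## A PROOF OF THE MAIN THEOREM

*Proof of Theorem 3.2.* Let $s,t\in\mathbb R$. From $\mathbf x(s)$ to $\mathbf x(t)$, the log-ratio of a pair of parts changes by $\pm(t-s)$ if the pair contains $k$, and is unchanged otherwise. The sum in equation 2 has no pair containing $k$ when $\ell=k$, and $K-2$ such pairs when $\ell\ne k$. Hence

$$
D_k(\mathbf x(s),\mathbf x(t))=0,\qquad D_\ell(\mathbf x(s),\mathbf x(t))=\kappa|t-s|\quad(\ell\ne k). \tag{10}
$$

Since $e^{-L_k}=\sum_{\ell\ne k}M_\ell/M_k$ and $x_\ell(t)/x_k(t)=e^{-t}x_\ell/x_k$ for $\ell\ne k$,

$$
e^{\,t-L_k(t)}=\sum_{\ell\ne k}\frac{x_\ell y_\ell}{x_ky_k}\,\exp\big(D_k(\mathbf x(t),\mathbf y)-D_\ell(\mathbf x(t),\mathbf y)\big). \tag{11}
$$

By equation 10 and the triangle inequality, each exponent on the right exceeds its value at $s$ by at most $\kappa|t-s|$. The coefficients are positive and do not depend on $t$, so $t-L_k(t)\le s-L_k(s)+\kappa|t-s|$.

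Taking $(s,t)=(t_1,t_2)$ gives the lower bound in equation 5, and taking $(s,t)=(t_2,t_1)$ gives the upper bound. As $\kappa<1$, the log-odds $L_k$ are strictly increasing, and so is $\omega_k$. □

**Equality cases.** If $\mathbf y=\mathbf x=\mathbf x(0)$, equation 10 makes every exponent on the right of equation 11 equal to $-\kappa|t|$. Thus $t-L_k(t)=-L_k(0)-\kappa|t|$, which is the formula used in Section 4.

**Reaching a target share.** By equation 5, $L_k$ is a continuous increasing bijection of $\mathbb R$. So $t_\star$ exists, is unique and is positive, and the choice $(t_1,t_2)=(0,t_\star)$ gives the bounds in equation 6. In the full composition, $K-1$ pairs contain $k$, so equation 1 gives $d_A(\mathbf x(t),\mathbf x)=|t|\sqrt{(K-1)/K}$. Since $\omega_k(t)\ge w_\star$ exactly when $t\ge t_\star$, no smaller displacement along the path reaches the target.

## B PROOFS OF THE REPRESENTATION RESULTS

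Both proofs use the path $\mathbf z(t)=\mathcal C(e^t,1,\dots,1)$, to which equation 10 applies with $k=1$.

*Proof of Theorem 3.1.* Take $\mathbf x=\mathbf z(1)$ and $\mathbf y=\mathbf z(-1)$. All entries of $\mathbf x\circ\mathbf y$ are equal, and $D_1=0<2\kappa=D_2$, so $\omega_1>\omega_2$. Form $\widetilde{\mathbf x},\widetilde{\mathbf y}$ by exchanging the first two parts of both endpoints. This preserves the constant vector $\mathbf x\circ\mathbf y$ and the distance $d_A$, but it exchanges $\omega_1$ and $\omega_2$. □

*Proof of Theorem 3.4.* By equation 10,

$$
F(\mathbf z(s),\mathbf z(t))=\frac{e^{s+t}+(K-1)e^{-\kappa|t-s|}}{(e^s+K-1)(e^t+K-1)}.
$$

Since $\kappa>0$, this function of $t$ fails to be differentiable at $t=s$ and nowhere else. The same holds for $g_s(t)=G(\mathbf z(s),\mathbf z(t))$, because $\log u$ and $u/(1+u)$ are smooth on $u>0$ and have smooth inverses. Any finite linear combination of the functions $g_{s'}$ with $s'\ne s$ is differentiable at $s$, so it cannot equal $g_s$. The infinite family $(g_s)_{s\in\mathbb R}$ is therefore linearly independent.

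Equation 9 would place this family in the span of the $d+2$ functions $\psi_1(\mathbf z(t)),\dots,\psi_d(\mathbf z(t))$, $\beta(\mathbf z(t))$ and $1$, which is impossible. □

## C PROOF OF THE REMOVAL RESULT

*Proof of Theorem 3.3.* Give "no edge" the weight $1$ and channel $\ell$ the weight $\lambda_\ell$. After division by $1+\Lambda$, these weights are $1-p$ and $p\omega_\ell$. Deleting $S$ leaves edge weight $p(1-W)$ out of a total $1-pW>0$. Hence

$$
p^{(-S)}=\frac{p(1-W)}{1-pW}=1-\frac{1-p}{1-pW},
$$

and subtracting from $p$ completes equation 7. The last expression decreases strictly in $W$, and it equals $p_\star$ at $W=(p-p_\star)/(p(1-p_\star))\in(0,1)$. Over sets of size $r$, the largest value of $W$ is $\omega_{(1)}+\dots+\omega_{(r)}$. This proves both the fixed-size claim and equation 8. □
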